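# The Structural Models That Admit Invariant Probabilistic Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for prediction under distribution shift rely on the causal prediction having the same risk in every environment. Henzi, Shen, Law and Bühlmann showed that this can fail for probabilistic predictions in location-scale models, and that restricting the interventions can restore it. We determine all smooth, nondegenerate structural equations for which some proper scoring rule gives invariance whatever the noise distribution. The risk of the do-interventional distribution can be made invariant under all interventions exactly when the model has additive noise after a transformation of the response. It can be made to depend only on the covariate distribution exactly when the model is a transformed location-scale model. Both results also apply to losses for means and quantiles. In contrast, its regret can be made invariant under injective interventions exactly when the model preserves ranks, which is a nonparametric condition. In that class, and under hidden confounding, the do-interventional distribution is the essentially unique minimizer of the worst-case logarithmic regret over all interventions. Except in projective models, every continuous strictly proper scoring rule with invariant regret is locally equivalent to the logarithmic score.

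## 1 Introduction

A probabilistic prediction assigns to covariates $X\in\mathbb R^d$ a distribution for a response $Y\in\mathbb R$. When $X$ and $Y$ share hidden causes, an intervention on $X$ changes the conditional distribution of $Y$ given $X$, so a fitted conditional distribution may predict poorly in a new environment. The natural alternative is the do-interventional distribution $\pi^*_{y|x}$, the law of $Y$ under $\mathrm{do}(X=x)$.

The usual argument for causal predictions goes through invariance (Peters et al., 2016). With additive noise, the causal function has the same squared-error risk under all interventions on $X$, and it is therefore minimax (Christiansen et al., 2022). This motivates estimators that equalize the risks of the training environments (Krueger et al., 2021).

The closest work to ours is Henzi et al. (2025), who carry this reasoning over to proper scoring rules. They exhibit a Gaussian location-scale model in which no strictly proper scoring rule gives $\pi^*$ a constant risk. They also show that, in location-scale models, the logarithmic score and the SCRPS of Bolin and Wallin (2023) give $\pi^*$ a risk that depends on the intervention only through the law of $X$. Their estimator, IPP, builds on this fact. They apply it with general neural generators as well, and leave the theory for more complex nonlinear models open.

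Other work obtains invariance for specified model classes. Kook et al. (2022) use transformation models, Polinelli et al. (2024) use the Pearson risk in generalized linear models, and Holovchak et al. (2026) prove residual invariance for an additive outcome equation. Kook and Pfister (2024) use the probability integral transform under rank assumptions. Scores with a prescribed symmetry are studied by Kanamori and Fujisawa (2014), Fissler and Ziegel (2019), and Waghmare and Ziegel (2025). To our knowledge, the converse question has not been answered: for which structural equations does a suitable score exist at all?

We answer it for smooth equations with noise of any finite dimension, without assuming monotonicity or separability. Theorem 1 shows that the two known cases, additive noise and location-scale, are the only ones up to a transformation of $Y$. Outside them, the risk of $\pi^*$ can change even when the intervention leaves the law of $X$ untouched. No choice of score prevents this, even a score designed with knowledge of the structural equation.

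We then show that much of the theory can be recovered by equalizing regrets instead of risks. Regret is invariant under injective interventions exactly in rank-preserving models. In those models $\pi^*$ has minimax logarithmic regret (Theorem 2), and finitely many generic environments identify it within an analytic family (Corollary 1). Apart from one explicit family of mechanisms, the logarithmic score is locally the only score with this invariance (Theorem 3). All proofs are in Appendix A.

## 2 Background and setup

### 2.1 Model for the observational distribution

We use the general model of Henzi et al. (2025),
$$X=\varepsilon_X,\qquad Y\leftarrow f^*(X,\varepsilon_Y).\tag{1}$$
The noise $\varepsilon_Y$ takes values in a connected open set $\mathcal U\subseteq\mathbb R^m$ and may depend on $\varepsilon_X$. Write $f_x=f^*(x,\cdot)$, and write $f_xQ$ for the image of a law $Q$ under $f_x$. If $\varepsilon_Y\sim Q$, then $\pi^*_{y|x}=f_xQ$. Throughout, smooth means $C^\infty$.

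**Assumption 1.** The function $f^*:\mathbb R^d\times\mathcal U\to\mathbb R$ is smooth, and

1. $\nabla_u f^*(x,u)\ne0$ for all $(x,u)$;
2. for every $u$, the function $x\mapsto f^*(x,u)$ is not constant.

Thus the noise affects the response everywhere, and every unit responds to some intervention. The range $\mathcal Y$ of $f^*$ is an open interval. The second condition excludes models such as $Y=\sigma(X)\varepsilon_Y$ with $\mathcal U=\mathbb R$, which splits into two separate models for $Y>0$ and $Y<0$.

For an open set $A$, let $\mathcal F(A)$ be the set of laws with a smooth density whose support is a compact subset of $A$. We call the distribution of $(\varepsilon_X,\varepsilon_Y)$ *simple* if $\varepsilon_X$ takes finitely many values and each conditional law of $\varepsilon_Y$ lies in $\mathcal F(\mathcal U)$. Our impossibility results require invariance only for these distributions, so they also hold for any larger class.

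### 2.2 Model for the interventional distributions

An intervention replaces (1) by
$$X^{\rm int}=g(\varepsilon_X,W),\qquad Y^{\rm int}\leftarrow f^*(X^{\rm int},\varepsilon_Y),\tag{2}$$
where $W$ is independent of $(\varepsilon_X,\varepsilon_Y)$. A constant $g$ gives a do-intervention. The intervention is *injective* if $g$ is a one-to-one function of $\varepsilon_X$ alone. Examples are the observational distribution and $X^{\rm int}=v+\Gamma\varepsilon_X$ with $\Gamma$ invertible.

We write $P$ for the law of $(X^{\rm int},Y^{\rm int})$ and $P_{y|x}$ for the conditional law of the response. Under Assumption 1 and for simple noise, both $P_{y|x}$ and $\pi^*_{y|x}$ lie in $\mathcal F(\mathcal Y)$.

### 2.3 Proper scoring rules

For a scoring rule $S$ and $F,G\in\mathcal F(\mathcal Y)$, put $S(F,G)=\mathbb E_{Y\sim G}S(F,Y)$. We assume that this expectation exists in $(-\infty,\infty]$ and is finite when $F=G$. The entropy and the divergence are
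$$H(F)=S(F,F),\qquad D(F,G)=S(F,G)-H(G).$$
The rule is proper if $D\ge0$, and strictly proper if moreover $D(F,G)=0$ only for $F=G$ (Gneiting and Raftery, 2007). For the logarithmic score, LogS, the entropy is the differential entropy $H_{\log}$ and $D(F,G)=\mathrm{KL}(G\|F)$.

We call a proper rule *nontrivial* if there is no open interval $J$ with $H$ constant on $\mathcal F(J)$. Strictly proper rules are nontrivial, because their entropy is strictly concave. So are the rules induced by strictly consistent losses for the mean or a quantile. Indeed, if $H$ were constant on $\mathcal F(J)$, an optimal point prediction for a mixture of two laws on disjoint subintervals would be optimal for both.

The entropy is *continuous along mixtures* if $w\mapsto H\{(1-w)F+wG\}$ is continuous on $[0,1]$. This holds for LogS. It also holds whenever all $S(F,G)$ are finite, since the function is then concave and an infimum of affine functions.

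The risk and the regret of a prediction $\pi$ are
$$\mathcal R(\pi,P,S)=\mathbb E_P\,S(\pi_{y|X},Y),\qquad \mathcal D(\pi,P,S)=\mathbb E_P\,D(\pi_{y|X},P_{y|X}).$$
When finite, they differ by $\mathbb E_PH(P_{y|X})$, which does not depend on $\pi$.

### 2.4 An illustrative example

Let one covariate move the response and another change the weight of its tails:
$$Y\leftarrow X_1+\varepsilon_Y+\exp(X_2)\,\varepsilon_Y^3.\tag{3}$$
If $\varepsilon_Y$ has density $q$, then
$$\mathrm{LogS}(\pi^*_{y|X},Y)=-\log q(\varepsilon_Y)+\log\{1+3\exp(X_2)\varepsilon_Y^2\}.$$
The mean of the last term depends on the joint law of $X_2$ and $\varepsilon_Y$. Randomizing $X$ can therefore change the risk without changing the law of $X$. We will see that every other score covered by Theorem 1(b) has the same defect. The logarithmic regret, however, is invariant under all injective interventions.

## 3 Invariance in general structural models

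### 3.1 Classification

Let $h:\mathcal Y\to\mathbb R$ denote a smooth function with $h'>0$, and let $\mu$, $\sigma>0$, $t$ and $\varphi$ denote smooth real-valued functions.

**Definition 1.** The mechanism $f^*$ is *transformed additive*, *transformed location-scale*, or *rank-preserving* if it can be written, respectively, as
$$h\{f^*(x,u)\}=\mu(x)+t(u),\tag{4}$$
$$h\{f^*(x,u)\}=\mu(x)+\sigma(x)\,t(u),\tag{5}$$
$$f^*(x,u)=\varphi\{x,t(u)\},\qquad \partial_2\varphi>0.\tag{6}$$

The three classes are nested. Condition (6) is the rank invariance used in instrumental variable quantile regression (Chernozhukov and Hansen, 2005). It allows the whole shape of $\pi^*_{y|x}$ to vary with $x$.

**Theorem 1.** *Suppose that Assumption 1 holds. In each statement below, $S$ may depend on $f^*$, and the stated invariance is required for every simple noise distribution.*

*(a) There is a nontrivial proper scoring rule under which $\pi^*$ has the same risk for all do-interventions if and only if $f^*$ is transformed additive.*

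*(b) There is a nontrivial proper scoring rule, with entropy continuous along mixtures, under which the risk of $\pi^*$ depends on the intervention only through the law of $X^{\rm int}$ if and only if $f^*$ is transformed location-scale.*

*(c) There is a strictly proper scoring rule under which $\pi^*$ has the same regret for all injective interventions if and only if $f^*$ is rank-preserving.*

*In (a) and (b) one may use the logarithmic score of $h(Y)$, and in (a) the risk is then constant over all interventions. In (c) one may use LogS.*

The substance of the theorem lies in the necessity parts of (a) and (b). Henzi et al. (2025) prove their impossibility result by writing a Gaussian law as a mixture of narrower Gaussian laws. We use the same obstruction, but the mixture has to be constructed from an arbitrary mechanism.

To do so, we compose the maps that send a unit's response at $x$ to its response at $x'$. If no composition contracts towards a fixed point, all of them are translations on some scale $h$. Otherwise, on a small interval, every law is a countable mixture of images of every other law. Invariance and propriety then force the entropy to be constant there. Part (b) follows by applying this dichotomy to commutators.

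The conclusions resemble the theorems of Hölder and Solodov on groups acting on the line (see Navas, 2011). Those theorems assume a bound on the number of fixed points, whereas here the constraint comes from propriety.

### 3.2 Consequences for equalizing risks

Under (4), two curves $f_x$ and $f_{x'}$ that meet must coincide. Hence (a) fails in every location-scale model with $\mathcal U=\mathbb R$ and nonconstant scale that satisfies Assumption 1, however weak the heteroscedasticity. The impossibility theorem of Henzi et al. (2025) needs location and scale to range independently over all values. On the other hand, it uses a single noise law, so neither result contains the other.

The proof of (b) compares only two environments. One is observational, and in the other $X^{\rm int}$ is an independent copy of $\varepsilon_X$. So if (5) fails, then for every score as in (b) there is a noise distribution under which $\pi^*$ has different risks in these two environments. A procedure that enforces equal population risks then cannot return $\pi^*$, however flexible its model class. The same holds for the causal mean and the causal quantiles under the corresponding losses.

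In example (3), take $x=(0,x_2)$ and $x'=(0,x_2')$ with $x_2\neq x_2'$. Then
$$f_{x'}\circ f_x^{-1}(y)=y+(e^{x_2'}-e^{x_2})y^3+O(y^5).\tag{7}$$
This map is not the identity but agrees with it to second order at a fixed point. That property survives changes of coordinate, and no affine or Möbius map has it. Thus (3) satisfies (6) but not (5).

## 4 Invariant regret

### 4.1 Robustness

Worst-case regret has been proposed as a criterion under distribution shift by Agarwal and Zhang (2022), among others. The next result shows that it singles out the causal prediction in every rank-preserving model. Write
$$\rho(\pi,P)=\mathbb E_P\,\mathrm{KL}(P_{y|X}\|\pi_{y|X})$$
for the logarithmic regret, which is defined for every Markov kernel $\pi$. Neither Assumption 1 nor simple noise is needed here.

**Theorem 2.** *Suppose that (6) holds, and let $(\varepsilon_X,\varepsilon_Y)$ have any distribution for which the mutual information $I^*=I\{\varepsilon_X;t(\varepsilon_Y)\}$ is finite.*

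*(i) Under every intervention, $\rho(\pi^*,P)=I\{X^{\rm int};t(\varepsilon_Y)\}\le I^*$, with equality if the intervention is injective.*

*(ii) Let $P^{v,\delta}$ correspond to $X^{\rm int}=v+\delta\varepsilon_X$. Every prediction $\pi$ satisfies*
$$\sup_{v\in\mathbb R^d,\ \delta>0}\rho(\pi,P^{v,\delta})\ \ge\ I^*+\operatorname*{ess\,sup}_{x}\ \mathrm{KL}(\pi^*_{y|x}\|\pi_{y|x}),\tag{8}$$
*where the essential supremum refers to Lebesgue measure.*

*Consequently, the minimax regret over all interventions equals $I^*$ and is attained by $\pi^*$. Every minimax prediction equals $\pi^*_{y|x}$ for almost all $x$.*

Inequality (8) also gives stability. If the worst-case regret of $\pi$ is within $\eta$ of the optimum, then $\mathrm{KL}(\pi^*_{y|x}\|\pi_{y|x})\le\eta$ for almost every $x$.

### 4.2 Identifiability from finitely many environments

The consistency theorem for IPP assumes that exactly one parameter has the smallest invariant risk. For regret, the corresponding property holds generically and identifies $\pi^*$.

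Let $\{\pi_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\mathbb R^p$ open, contain $\pi^*=\pi_{\theta^*}$. Assume that every other member differs from $\pi^*$ on a set of $x$ of positive Lebesgue measure. For $z=(v,\Gamma)$ with $\det\Gamma>0$, let $P^z$ correspond to $X^{\rm int}=v+\Gamma\varepsilon_X$, and let $z_0=(0,\mathrm{Id})$.

**Corollary 1.** *In the setting of Theorem 2, suppose that $(\theta,z)\mapsto\rho(\pi_\theta,P^z)$ is finite and real analytic. For almost all $(z_1,\dots,z_{p+1})$, the parameter $\theta^*$ uniquely minimizes the regret among all $\theta$ whose regret is the same under $P^{z_0},\dots,P^{z_{p+1}}$.*

The criterion does not require knowledge of the $z_i$. Analyticity holds, for instance, in the heteroscedastic linear model $Y\leftarrow\beta^\top X+\exp(\gamma^\top X)\varepsilon_Y$ with nondegenerate jointly Gaussian noise. There the regret is a finite sum of polynomials times exponentials of polynomials. Invariance of the logarithmic risk in this model requires mean shifts orthogonal to $\gamma$ (Henzi et al., 2025). Invariance of the regret does not.

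### 4.3 Uniqueness of the logarithmic score

The logarithmic score has been characterized by locality (Bernardo, 1979) and, on finite spaces, by invariance under all sufficient transformations (Jiao et al., 2014; Harremoës, 2015). We show that a single structural equation already forces it locally.

Call $f^*$ *projective* if there are a smooth local diffeomorphism $h:\mathcal Y\to\mathbb R\cup\{\infty\}$ and real Möbius maps $M_x$ such that $h\circ f_x=M_x\circ h\circ f_0$ for all $x$. This class contains (5). By (7), it does not contain (3).

Call $H$ *continuous* if $H(F_n)\to H(F)$ whenever the densities are supported in a common compact set and converge uniformly together with all derivatives. This holds for LogS, CRPS and SCRPS.

**Theorem 3.** *Let $f^*$ be rank-preserving and satisfy Assumption 1. Consider strictly proper scoring rules with continuous entropy that have the invariance in Theorem 1(c).*

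*(i) Suppose that $f^*$ is not projective. For each such rule there is $a>0$ such that every point of $\mathcal Y$ has a neighbourhood $J$ for which $H-aH_{\log}$ is affine on $\mathcal F(J)$. In particular, $D(F,G)=a\,\mathrm{KL}(G\|F)$ for all $F,G\in\mathcal F(J)$ with $dG/dF$ bounded.*

*(ii) If $f^*$ is projective, there is such a rule for which $H-aH_{\log}$ is not affine on any $\mathcal F(J)$, for any $a$.*

## 5 Discussion

When the noise distribution is unknown, invariance of the risk of the causal prediction is a structural assumption. It amounts to (4) for arbitrary interventions and to (5) for interventions that preserve the covariate distribution. Invariance of the regret extends to all rank-preserving models, where it comes with robustness and identifiability.

The results have three limits. They concern the invariance of $\pi^*$, and do not exclude other predictions whose risk happens to be constant. The classification uses a scalar response and smooth dependence on continuous covariates. Finally, they are population statements. Equalizing regrets in practice requires an estimate of one conditional entropy per environment, and we have not analysed the resulting error.

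## Appendix A: Proofs

### A.1 Auxiliary results

A *pseudogroup* is a set $\mathcal G$ of increasing smooth diffeomorphisms between open subintervals of $\mathcal Y$ that is closed under restriction, inversion and composition. A *contraction* is an element $b$ with a fixed point $y_0$ at which $b'(y_0)<1$.

We call $\mathcal G$ *mobile* if every $y\in\mathcal Y$ has a neighbourhood on which there are maps $k_s\in\mathcal G$, $|s|<\delta$, jointly smooth in $s$ and their argument, with $k_0=\mathrm{id}$ and $\partial_sk_s(y)|_{s=0}\ne0$. After reparametrizing, $k_s(y)=y+s$ at this point $y$. All orbits of a mobile pseudogroup are open, so it acts transitively on the interval $\mathcal Y$.

Suppose that Assumption 1 holds and that
$$\nabla f_x(u)\text{ and }\nabla f_{x'}(u)\text{ are linearly dependent for all }x,x',u.\tag{9}$$
Given $x$ and $u_0$, choose coordinates near $u_0$ that range over a box and whose first component is $f_x$, with range $J$. By (9), each $f_{x'}$ depends only on this component, so $f_{x'}=T_{x'}\circ f_x$ on the box. The function $T_{x'}(y)$ is smooth on $\mathbb R^d\times J$, and $T_x=\mathrm{id}$. Its derivative in $y$ never vanishes, so it is positive. We call the maps $T_{x'}$ *transition maps*. Every $F\in\mathcal F(J)$ equals $f_xQ$ for some $Q\in\mathcal F(\mathcal U)$ that is a product law on the box, and then $T_{x'}F=f_{x'}Q$.

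**Lemma 1.** *Suppose that Assumption 1 and (9) hold.*

*(i) Every pseudogroup that contains the transition maps is mobile.*

*(ii) If all transition maps are affine in a coordinate $h$ on $\mathcal Y$, then (5) holds. If they are all translations, then (4) holds.*

*Proof.* (i) Let $y=f_x(u_0)$. By Assumption 1 there are $x_1$ and $v$ with $v^\top\nabla_xf^*(x_1,u_0)\neq0$. Take $k_s=T_{x_1}^{-1}\circ T_{x_1+sv}$ near $y$.

(ii) Put $t=h\circ f_0$ and fix $x$. Near each $u$ we have $h\circ f_x=\mu+\sigma t$ with constants $\mu$ and $\sigma>0$. These constants are unique, because $t$ is nonconstant on every open set. Since $\mathcal U$ is connected, they do not depend on $u$. Evaluating at two points with different values of $t$ shows that they are smooth in $x$. For translations, $\sigma=1$. ∎

**Lemma 2.** *If $\mathcal G$ is mobile and contains no contraction, there is a smooth coordinate $h$ on $\mathcal Y$, with $h'>0$, in which every element of $\mathcal G$ is a translation.*

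*Proof.* Since $\mathcal G$ is closed under inversion, its elements have derivative one at all their fixed points. Fix $y_0$ and put $r(y)=g'(y)$ for any $g\in\mathcal G$ with $g(y)=y_0$. By transitivity and the chain rule, $r$ is well defined, and
$$r\{g(y)\}\,g'(y)=r(y)\qquad\text{for all }g\in\mathcal G.$$
In particular, $r(y+s)=r(y)/k_s'(y)$, so $r$ is smooth and positive. Let $h$ be a primitive of $r$. ∎

The next lemma constructs the mixture. The method of repeatedly subtracting narrow bumps was used by Connell and Muchnik (2007) to construct stationary measures.

**Lemma 3.** *If $\mathcal G$ is mobile and contains a contraction, there is an open interval $J$ with the following property. For all $F,G\in\mathcal F(J)$,*
$$G=\sum_{j}w_j\,g_jF\tag{10}$$
*for countably many $g_j\in\mathcal G$ defined on $J$ and positive weights that sum to one. Consequently, a proper scoring rule whose entropy is invariant under $\mathcal G$ has constant entropy on $\mathcal F(J)$.*

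*Proof.* Let $b$ be a contraction with fixed point $y_0$. Choose a bounded interval $J$ centred at $y_0$, with closure in the domain of $b$, on which $b'\le\lambda<1$. Let $L$ be a Lipschitz constant of $\log b'$ on $J$. The iterates $b^n$ are defined on $J$, and for $y,y'\in J$ the chain rule gives
$$|\log(b^n)'(y)-\log(b^n)'(y')|\le \frac{L|J|}{1-\lambda}=:\log C_0 .$$

Given $y\in\mathcal Y$, choose $k\in\mathcal G$ with $k(y_0)=y$. For large $n$, the map $g=k\circ b^n$ is defined on $J$ and satisfies $\sup g'\le 2C_0\inf g'$. The interval $B=g(J)$ contains $y$ and can be made arbitrarily short. If $p$ is the density of $F$, then the density $p_g$ of $gF$ satisfies
$$p_g\le\frac{C}{|B|}\,1_B,\qquad C=2C_0|J|\,\|p\|_\infty,\tag{11}$$
where $C$ does not depend on $y$ or $n$.

Let $r\ge0$ be a nonzero continuous function with compact support in $\mathcal Y$. Choose $\eta>0$ so that the compact set $K=\{r\ge\eta\}$ carries at least half of $\int r$. Every point of $K$ lies in an interval $B$ as above on which $\sup r\le2\inf r$. Take a minimal finite subcover $B_i=g_i(J)$. No point belongs to more than two of these intervals. With $w_i=|B_i|\inf_{B_i}r/(2C)$, inequality (11) gives
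$$\sum_iw_ip_{g_i}\le r,\qquad \sum_iw_i\ge\frac1{4C}\int_Kr\ge\frac1{8C}\int r .$$

The remainder $r-\sum_iw_ip_{g_i}$ is again continuous, nonnegative and compactly supported. Starting from the density of $G$ and repeating this step, we obtain remainders whose integrals tend to zero geometrically. This proves (10).

Since $S(G,\cdot)$ is $G$-integrable, propriety and invariance give
$$H(G)=\sum_jw_jS(G,g_jF)\ge\sum_jw_jH(g_jF)=H(F).$$
Exchanging $F$ and $G$ gives equality. ∎

### A.2 Proof of Theorem 1

**Sufficiency.** Under (5), let $S(F,y)$ be minus the logarithm of the density of $hF$ at $h(y)$. This rule is strictly proper, and its entropy is continuous along mixtures. If $q$ is the density of $t(\varepsilon_Y)$, then under any intervention
$$S(\pi^*_{y|X^{\rm int}},Y^{\rm int})=-\log q\{t(\varepsilon_Y)\}+\log\sigma(X^{\rm int}).$$
So the risk, whenever defined, is determined by the law of $X^{\rm int}$, and it is constant if $\sigma\equiv1$. This is the calculation of Henzi et al. (2025) applied to $h(Y)$. Sufficiency in (c) follows from Theorem 2(i), since $I^*$ is finite for simple noise.

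**Necessity in (a) and (b).**

*Step 1: an equation for the entropy.* We claim that for all $x,x'$ there is a constant $c(x,x')$ such that
$$H(f_xQ)-H(f_{x'}Q)=c(x,x')\qquad\text{for all }Q\in\mathcal F(\mathcal U).\tag{12}$$
In (a) this holds with $c=0$, because $H(f_xQ)$ is the risk under $\mathrm{do}(X=x)$.

In (b), fix $x\neq x'$ and $Q_0,Q_1\in\mathcal F(\mathcal U)$, and put $Q_w=(1-w)Q_0+wQ_1$. For $0<w<1$, define
$$\eta_x(w)=H(f_xQ_w),\qquad \Delta_x(w)=S(f_xQ_w,f_xQ_1)-S(f_xQ_w,f_xQ_0).$$
Both terms of $\Delta_x(w)$ are finite, because $Q_0$ and $Q_1$ are bounded by multiples of $Q_w$. By propriety, $\Delta_x(w)$ is a supergradient of the concave function $\eta_x$ at $w$.

Consider the following simple noise distribution. With probability $w$, let $\varepsilon_X=x$ and $\varepsilon_Y\sim Q_1$. Otherwise let $\varepsilon_X=x'$ and $\varepsilon_Y\sim Q_0$. The observational risk of $\pi^*$ is
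$$w\{\eta_x+(1-w)\Delta_x\}+(1-w)\{\eta_{x'}-w\Delta_{x'}\}.$$
If $X^{\rm int}$ is an independent copy of $\varepsilon_X$, the risk is $w\eta_x+(1-w)\eta_{x'}$. The two risks agree, so $\Delta_x(w)=\Delta_{x'}(w)$.

The concave functions $\eta_x$ and $\eta_{x'}$ therefore have the same derivative almost everywhere. Their difference is constant on $(0,1)$ and, by continuity, on $[0,1]$. This proves (12).

*Step 2: condition (9) holds.* Otherwise $f_x$ and $f_{x'}$ are the first two coordinates on some box, with ranges $J$ and $J'$. Using product laws on the box, we can let $f_xQ$ range over $\mathcal F(J)$ while $f_{x'}Q$ stays fixed. By (12), $H$ is then constant on $\mathcal F(J)$, contrary to nontriviality.

*Step 3: symmetries.* Let $\mathcal G$ consist of all increasing smooth diffeomorphisms $g:J\to J'$ between open subintervals of $\mathcal Y$ for which $H(gF)-H(F)$ is constant on $\mathcal F(J)$. These constants add under composition. Let $\mathcal G_0$ consist of the elements whose constant is zero. Both sets are pseudogroups. By (12), the transition maps lie in $\mathcal G$, and in case (a) they lie in $\mathcal G_0$.

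If $\mathcal G_0$ is mobile, then Lemma 3 and nontriviality show that it contains no contraction. By Lemma 2, it then consists of translations in some coordinate $h$. Together with Lemma 1, this proves (a).

*Step 4: commutators.* In case (b), $\mathcal G$ is mobile by Lemma 1. If it contains no contraction, then Lemmas 2 and 1 give (4), and hence (5).

Otherwise, by transitivity and conjugation, every $y$ is the fixed point of some $b\in\mathcal G$ with $b'(y)<1$. Take $k_s\in\mathcal G$ with $k_s(y)=y+s$, and put
$$\tilde k_s=b\circ k_s\circ b^{-1}\circ k_s^{-1}.$$
For small $s$, these maps are defined on a common neighbourhood of $y$. They lie in $\mathcal G_0$ because the four constants cancel. Moreover, $\tilde k_0=\mathrm{id}$ and $\partial_s\tilde k_s(y)|_{s=0}=b'(y)-1\neq0$. So $\mathcal G_0$ is mobile, and by Step 3 it consists of translations in a coordinate $h$.

Work in that coordinate, and write $\tau_s(y)=y+s$. By mobility, $\mathcal G_0$ contains the restrictions of all sufficiently small translations $\tau_s$ to a neighbourhood of any given point $y$. For $g\in\mathcal G$ defined at $y$, the conjugate $g\circ\tau_s\circ g^{-1}$ lies in $\mathcal G_0$, so its derivative at $g(y)$ is one. This says that $g'(y+s)=g'(y)$ for small $s$. Hence every $g\in\mathcal G$ is affine, and Lemma 1(ii) gives (5).

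**Necessity in (c).** Let $\varepsilon_X$ take two values with probabilities $1-w$ and $w$, and let $Q_0$ and $Q_1$ be the conditional laws of $\varepsilon_Y$. An injective intervention can send the two values to any distinct points $x_0$ and $x_1$. The regret is then finite and equal to
$$(1-w)D(f_{x_0}Q_w,f_{x_0}Q_0)+wD(f_{x_1}Q_w,f_{x_1}Q_1).$$
Moving one point at a time shows that
$$D(f_xQ_w,f_xQ_i)\text{ does not depend on }x,\qquad i=0,1.\tag{13}$$
By strict propriety, if $f_xQ_0=f_xQ_1$ for one $x$, the same is true for all $x$.

Suppose that $f_x(u_0)=f_x(u_1)$. Using box coordinates at both points, choose $Q_0$ and $Q_1$ supported arbitrarily close to $u_0$ and $u_1$ with $f_xQ_0=f_xQ_1$. Then $f_{x'}Q_0=f_{x'}Q_1$ for every $x'$. Shrinking the supports gives $f_{x'}(u_0)=f_{x'}(u_1)$.

All the $f_x$ therefore have the same level sets, so $f^*(x,u)=\varphi\{x,t(u)\}$ with $t=f_0$. The function $\varphi$ is smooth because $t$ is a submersion. The derivative $\partial_2\varphi$ never vanishes and equals one at $x=0$, so it is positive. ∎

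### A.3 Proof of Theorem 2

Write $\xi=t(\varepsilon_Y)$ and $\varphi_x=\varphi(x,\cdot)$. Let $\nu$ be the law of $\xi$, and let $\nu_e$ be its law given $\varepsilon_X=e$.

(i) We have $\pi^*_{y|x}=\varphi_x\nu$ and $P_{y|x}=\varphi_x\mathcal L(\xi\mid X^{\rm int}=x)$. The injective map $\varphi_x$ preserves Kullback–Leibler divergence, so $\rho(\pi^*,P)=I(X^{\rm int};\xi)$. By (2), $X^{\rm int}$ and $\xi$ are conditionally independent given $\varepsilon_X$. The data processing inequality bounds the regret by $I^*$, with equality if $\varepsilon_X$ can be recovered from $X^{\rm int}$.

(ii) Define the measurable function $\ell(x,e)=\mathrm{KL}(\varphi_x\nu_e\|\pi_{y|x})\in[0,\infty]$. Then
$$\rho(\pi,P^{v,\delta})=\mathbb E\,\ell(v+\delta\varepsilon_X,\varepsilon_X).$$
For fixed $x$, the chain rule for relative entropy gives
$$\mathbb E\,\ell(x,\varepsilon_X)=I^*+\mathrm{KL}(\pi^*_{y|x}\|\pi_{y|x}).$$

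Let $A\subset\mathbb R^d$ be a bounded Borel set of positive measure. For each $e$,
$$\liminf_{\delta\to0}\int_A\ell(v+\delta e,e)\,dv\ \ge\ \int_A\ell(v,e)\,dv .$$
To see this, truncate $\ell$ at a level $M$, use the continuity of translation in $L^1_{\rm loc}$, and let $M\to\infty$. By Tonelli's theorem and Fatou's lemma,
$$\sup_{v,\delta}\rho(\pi,P^{v,\delta})\ge\liminf_{\delta\to0}\frac1{|A|}\int_A\rho(\pi,P^{v,\delta})\,dv\ge I^*+\frac1{|A|}\int_A\mathrm{KL}(\pi^*_{y|v}\|\pi_{y|v})\,dv .$$
Taking the supremum over $A$ proves (8). The remaining claims follow from (i) and (8). ∎

### A.4 Proof of Corollary 1

We use a dimension count as in Sontag (2002) and Amir et al. (2023). Put
$$\Delta(\theta,z)=\rho(\pi_\theta,P^z)-\rho(\pi_\theta,P^{z_0}).$$
The domain of $z$ is connected. Hence, if $\Delta(\theta,z)=0$ but $\Delta(\theta,\cdot)\not\equiv0$, analyticity gives a multi-index $\alpha$ with $\partial_z^\alpha\Delta(\theta,z)=0$ and $\nabla_z\partial_z^\alpha\Delta(\theta,z)\ne0$.

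Consider the set of $(\theta,z_1,\dots,z_{p+1})$ for which this happens at every $z_i$. It is covered by countably many submanifolds of codimension $p+1$, because $z_i$ enters only the $i$th equation. Since $\theta$ has dimension $p$, the projection of this set onto $(z_1,\dots,z_{p+1})$ is a null set.

Outside this null set, equality of the $p+2$ regrets implies $\Delta(\theta,\cdot)\equiv0$. By (8), the common regret then exceeds $I^*$ unless $\theta=\theta^*$. By Theorem 2(i), $\theta^*$ has regret $I^*$ in all these environments. ∎

### A.5 Proof of Theorem 3

**Lemma 4.** *Let $H:\mathcal F(\mathbb R)\to\mathbb R$ be continuous. Suppose that $F\mapsto H(gF)-H(F)$ is affine for every increasing smooth diffeomorphism $g$ of $\mathbb R$. Then $H-aH_{\log}$ is affine for some $a\in\mathbb R$.*

*Proof.* Let $c$ be continuous and affine, and let $F,\Psi\in\mathcal F(\mathbb R)$. Approximating the mixing law by finitely supported laws gives
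$$c(F*\Psi)=\int c(\tau_sF)\,\Psi(ds)=\int c(\tau_y\Psi)\,F(dy).\tag{14}$$

*Translations.* Fix $\Psi$ and put
$$\tilde H(F)=\int H(\tau_sF)\,\Psi(ds)-\int H(\tau_y\Psi)\,F(dy).$$
Then $\tilde H$ is continuous and $\tilde H-H$ is affine. Applying (14) to $c=H(\tau_r\,\cdot)-H$ shows that $\tilde H(\tau_rF)=\tilde H(F)$ for all $r$.

*Scalings.* Let $m_\sigma(y)=\sigma y$. The functional $\tilde H(m_\sigma\,\cdot)-\tilde H$ is continuous, affine and translation invariant, so it is constant by (14). The constant is continuous in $\sigma$ and additive under products, so it equals $a\log\sigma$ for some $a$. Thus $K=\tilde H-aH_{\log}$ is continuous and invariant under all increasing affine maps.

*General diffeomorphisms.* The functional $c_g=K(g\,\cdot)-K$ is continuous and affine, because $H_{\log}(gF)-H_{\log}(F)=\int\log g'\,dF$. By affine invariance,
$$c_g(\tau_ym_\epsilon\Psi)=K(g_{y,\epsilon}\Psi)-K(\Psi),\qquad g_{y,\epsilon}(z)=\frac{g(y+\epsilon z)-g(y)}{\epsilon g'(y)}.$$
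As $\epsilon\to0$, the maps $g_{y,\epsilon}$ converge smoothly on compact sets to the identity, uniformly for $y$ in a compact set. By (14), $c_g(F*m_\epsilon\Psi)\to0$, and continuity gives $c_g(F)=0$. So $K$ is invariant under every $g$.

*Constancy.* Let $F_0\in\mathcal F(\mathbb R)$ have a density that is positive exactly on $(0,1)$. Choose it so that, within $(0,1)$, its distribution function is $e^{-1/y}$ near $0$ and $1-e^{-1/(1-y)}$ near $1$.

By affine invariance, it suffices to consider $F\in\mathcal F((0,1))$. For $0<\eta<1$, put $F_\eta=(1-\eta)F+\eta F_0$. The increasing map of $(0,1)$ that transports $F_\eta$ to $F_0$ is a smooth diffeomorphism. It equals $y/(1-y\log\eta)$ near $0$ and has the reflected form near $1$, so it extends to a diffeomorphism of $\mathbb R$. Hence $K(F_\eta)=K(F_0)$. Letting $\eta\to0$ gives $K(F)=K(F_0)$. ∎

**Proof of (i).** The device of obtaining flows from a pseudogroup by rescaling, used in Steps 3 and 4, goes back to Nakai (1994) and Rebelo (1999).

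*Step 1: weak symmetries.* For $F_w=(1-w)F_0+wF_1$, define the gap
$$H(F_w)-(1-w)H(F_0)-wH(F_1)=(1-w)D(F_w,F_0)+wD(F_w,F_1).$$
Call an increasing smooth diffeomorphism between intervals a *weak symmetry* if it preserves all gaps. Equivalently, $H(g\,\cdot)-H$ is affine. The weak symmetries form a pseudogroup $\mathcal W$. Condition (6) implies (9), and by (13) the transition maps lie in $\mathcal W$. Hence $\mathcal W$ is mobile.

If $\mathcal W$ had no contraction, Lemmas 2 and 1 would give (4), and $f^*$ would be projective. So there is a contraction $b\in\mathcal W$. By the theorem of Sternberg (1957), a smooth map of the line with derivative $\lambda\in(0,1)$ at a fixed point is smoothly conjugate, near that point, to multiplication by $\lambda$. We can therefore choose an increasing coordinate $\kappa:J_0\to(-1,1)$ in which $b(y)=\lambda y$.

*Step 2: in this coordinate, some weak symmetry between subintervals of $J_0$ is not Möbius.* Suppose otherwise. By transitivity, the charts $\kappa\circ g$, where $g\in\mathcal W$ has range in $J_0$, cover $\mathcal Y$. On overlaps they differ by Möbius maps. Continuing one chart along the interval $\mathcal Y$ gives a local diffeomorphism $h:\mathcal Y\to\mathbb R\cup\{\infty\}$ that is a Möbius function of each chart.

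A chart composed with a transition map is again a chart. So, locally in $u$, we have $h\circ f_x=M\circ h\circ f_0$ for a unique Möbius map $M$. Since $\mathcal U$ is connected, $M$ depends only on $x$. Then $f^*$ is projective, a contradiction.

*Step 3: affine maps.* Work in the coordinate $\kappa$. Extend the gaps to $\mathcal F(\mathbb R)$ by first scaling the laws by $\lambda^n$, with $n$ so large that their supports lie in $(-1,1)$. The result does not depend on $n$, because $b\in\mathcal W$. This defines weak symmetries between arbitrary intervals of $\mathbb R$.

They are closed under composition and inversion. By continuity of $H$, they are also closed under smooth convergence on compact subintervals, provided the limit has positive derivative. All limits of maps below are taken in this sense.

Mobility at $0$ gives weak symmetries $k_s(y)=y+s\,r(s,y)$, with $r$ smooth and $r(0,0)=1$. For every $s\in\mathbb R$,
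$$\lambda^{-n}k_{\lambda^ns}(\lambda^ny)=y+s\,r(\lambda^ns,\lambda^ny)\to y+s.$$
So all translations are weak symmetries.

Let $g$ be the map from Step 2. For each $y$ in its domain, $\lambda^{-n}\{g(y+\lambda^nz)-g(y)\}\to g'(y)z$. Since $g'$ is not constant, the group of scalings that are weak symmetries contains an interval, and so it equals $(0,\infty)$. Thus all increasing affine maps are weak symmetries.

*Step 4: all diffeomorphisms.* Let $\mathfrak a$ be the set of smooth vector fields on $\mathbb R$ whose flow maps are weak symmetries wherever they are defined. We use the following criterion.

> Suppose that on every bounded interval the maps $\phi_\epsilon$ are weak symmetries for all small $\epsilon>0$, and that $(\phi_\epsilon-\mathrm{id})/\epsilon\to V$. Then $V\in\mathfrak a$.

Indeed, the $n$-fold iterate of $\phi_{s/n}$ converges to the time-$s$ flow of $V$. This is the convergence of Euler's method, applied to the differential equation together with its variational equations of every order. Negative times follow by inversion.

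Applying the criterion to products and commutators of flows shows that $\mathfrak a$ is a Lie algebra. It is closed under limits, because flows depend continuously on the vector field.

The Schwarzian derivative of $g$ is nonzero at some point. After composing with affine maps, we may therefore assume that
$$g(y)=y+\alpha y^2+\beta y^3+O(y^4),\qquad\beta\neq\alpha^2.$$
The criterion with $\phi_\epsilon(y)=g(\epsilon y)/\epsilon$ gives $\alpha y^2\partial_y\in\mathfrak a$. Composing $g$ with the flow of this field at time $-1$ gives the weak symmetry
$$\tilde g(y)=\frac{g(y)}{1+\alpha g(y)}=y+(\beta-\alpha^2)y^3+O(y^4)$$
near $0$. The criterion with $\phi_\epsilon(y)=\tilde g(\sqrt\epsilon\,y)/\sqrt\epsilon$ then gives $y^3\partial_y\in\mathfrak a$.

We have $\partial_y\in\mathfrak a$ by Step 3, and
$$[\partial_y,y^j\partial_y]=jy^{j-1}\partial_y,\qquad[y^2\partial_y,y^j\partial_y]=(j-2)y^{j+1}\partial_y .$$
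Hence $\mathfrak a$ contains all polynomial vector fields. By approximation, it contains all smooth ones.

Let $\phi$ be any increasing smooth diffeomorphism of $\mathbb R$, and put $\phi_s=(1-s)\,\mathrm{id}+s\phi$. Then $\phi$ is the time-one map of the time-dependent field $V_s=(\phi-\mathrm{id})\circ\phi_s^{-1}$. It is therefore the limit of the compositions of the time-$1/n$ flows of $V_{j/n}$, $j=0,\dots,n-1$. So $\phi$ is a weak symmetry.

*Step 5: conclusion.* On any compact subinterval, an increasing diffeomorphism of $(-1,1)$ agrees with a diffeomorphism of $\mathbb R$. Hence every increasing diffeomorphism of $J_0$ is a weak symmetry.

Identify $J_0$ with $\mathbb R$ and apply Lemma 4. A change of coordinate alters $H_{\log}$ only by an affine functional, so $H-aH_{\log}$ is affine on $\mathcal F(J_0)$. Strict concavity of $H$ gives $a>0$. By transitivity of $\mathcal W$, the same statement holds near every point of $\mathcal Y$, with the same $a$.

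Finally, let $F,G\in\mathcal F(J)$ with $dG/dF$ bounded. Then $F+s(G-F)$ lies in $\mathcal F(J)$ for $s$ in an open interval around $0$. Along this segment $H_{\log}$ is differentiable at $s=0$, and hence so is $H$. Its derivative must equal the supergradient $S(F,G)-H(F)$. Thus
$$D(F,G)=H(F)+\frac{d}{ds}H\{F+s(G-F)\}\Big|_{s=0}-H(G)=a\,\mathrm{KL}(G\|F),$$
because the affine part of $H$ cancels.

**Proof of (ii).** Identify $\mathbb R\cup\{\infty\}$ with the unit circle in $\mathbb C$. Put $L(y,y')=\log|h(y)-h(y')|$ and
$$S(F,y)=\mathrm{LogS}(F,y)+2\int L(y,y')\,F(dy')-\iint L\,dF\,dF .$$
The kernel $L$ is locally integrable, so the entropy $H_{\log}(F)+\iint L\,dF\,dF$ is continuous. By the Fourier series of the logarithmic kernel, the divergence equals $\mathrm{KL}(G\|F)$ plus
$$-\iint L\,d(F-G)\,d(F-G)=\sum_{n\ge1}\frac1n\Big|\int h^n\,d(F-G)\Big|^2\ \ge0.\tag{15}$$
So $S$ is strictly proper.

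A Möbius map of the circle satisfies $|Mz-Mz'|=|z-z'|\,|M'(z)M'(z')|^{1/2}$. Since $F-G$ has total mass zero, replacing $h$ by $M\circ h$ leaves (15) unchanged. It follows that $D(f_xQ,f_xQ')$ does not depend on $x$, which gives invariance of the regret under injective interventions.

In any interval $J$, choose two laws with disjoint supports inside a subinterval on which $h$ is injective. Along their mixtures, $\iint L\,dF\,dF$ is a polynomial of degree exactly two in the weight $w$. In contrast, $H_{\log}$ equals $-w\log w-(1-w)\log(1-w)$ plus an affine function. Hence $H-aH_{\log}$ is not affine on $\mathcal F(J)$ for any $a$. ∎
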